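# Identifying Active Manifolds with Unbounded Hessian Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** In 2011, Hare [9] proved that the variable metric method of Tseng and Yun for minimizing $f+P$ identifies the active manifold in finitely many iterations. There $f$ is $\mathcal C^2$, $P$ is prox-regular and partly smooth, the iterates converge to a nondegenerate minimizer, and the Hessian approximations $H^k$ are bounded. We determine how far the last assumption can be relaxed, for iterates that converge together with their function values.

We first extend Hare's theorem to a class of unbounded matrices without any descent assumption. We then suppose that the steps pass an Armijo test. If $f+P$ is convex or has the Kurdyka–Łojasiewicz property, identification holds whenever $\|H^k\|\le\lambda_k$ with $1\le\lambda_k=O(\sum_{j<k}1/\lambda_j)$, and so whenever $\|H^k\|=O(\sqrt k)$. A Łojasiewicz exponent $\theta\in[\frac12,1)$ permits $\|H^k\|=o(k^{1/(2\theta)})$. Among nondecreasing bounds $\lambda_k$, our conditions are necessary as well as sufficient for each of these problem classes. As an application, a regularized proximal BFGS method identifies the active manifold of a convex problem with a unique nondegenerate minimizer, with no bound imposed on its matrices.

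**Key Words:** Active Manifold Identification, Partly Smooth, Prox-regular, Variable Metric, BFGS

**AMS Subject Classification:** Primary: 49K40, 65K05. Secondary: 49J52, 90C53.

## 1.1 Introduction

This paper concerns the problem

$$\min_x\ F(x):=f(x)+P(x),\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ is $\mathcal C^2$ and $P$ is proper and lower semicontinuous. The model case is $P=\|\cdot\|_1$. With unit steps, the method of Tseng and Yun [20] reads

$$x^{k+1}\in\operatorname{argmin}_x\Big\{\langle\nabla f(x^k),x-x^k\rangle+\tfrac12\langle H^k(x-x^k),x-x^k\rangle+P(x)\Big\}.\tag{1.2}$$

Suppose the iterates converge to a nondegenerate minimizer at which $P$ is prox-regular and partly smooth relative to a manifold $\mathcal M$. Hare [9] showed that $x^k\in\mathcal M$ for all large $k$ if $\|H^k\|$ is bounded.

Later work extends this result to inertial methods (Liang, Fadili and Peyré [14]) and to inexact subproblem solutions (Lee [11]), in both cases with bounded metrics. Qin and Liang [17] require only that the subgradients produced by a method end up near their target. For (1.2) this amounts to assuming that $H^k(x^{k+1}-x^k)$ is small, which is exactly what is in doubt when $H^k$ is unbounded.

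Boundedness is a real restriction. The AdaGrad matrices [7] grow like $\sqrt k$ whenever $\nabla f$ is nonzero at the limit, and the standard trace estimate for BFGS on a convex function gives only $O(k)$.

Unbounded matrices are familiar in trust region theory, from Powell's condition $\sum_k1/\lambda_k=\infty$ on bounds $\lambda_k$ for their norms [16] to recent complexity estimates [6]. The closest identification results known to us are those of Conn, Gould, Sartenaer and Toint [3, 4] for constrained trust region methods. They add the hypothesis $\lambda_k(f(x^k)-f(x^{k+1}))\to0$, which involves the unknown speed of convergence.

Our first result, Theorem 1.3.1, contains Hare's theorem and needs no descent assumption. Our main results give conditions on the growth of the matrices alone. Suppose that the iterates and their values converge as above, that the steps pass an Armijo test, and that $\|H^k\|\le\lambda_k$ with $\lambda_k\ge1$. Put $T_k=\sum_{j<k}1/\lambda_j$. Then identification holds in each of the following cases.

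| Further assumption on $F$ | Condition on $\lambda_k$ | Sufficient growth of $\lVert H^k\rVert$ |
|---|---|---|
| none (Hare's theorem) | bounded | $O(1)$ |
| convex or Kurdyka–Łojasiewicz | $\lambda_k=O(T_k)$ | $O(\sqrt k)$ |
| exponent $\theta\in(\frac12,1)$ | $\lambda_k=o(T_k^{1/(2\theta-1)})$ | $o(k^{1/(2\theta)})$ |
| exponent $\frac12$ | $\log\lambda_k=o(T_k)$ | $o(k)$ |

Every nondecreasing sequence that violates the condition in a row admits an $\ell_1$ counterexample in the class of that row. For convex $P$ we need to bound $H^k$ only along the step taken. This places BFGS in the second row, although its $O(k)$ norm estimate fits none of the rows.

Section 1.2 collects definitions and known facts. Section 1.3 proves the identification theorems and applies them to BFGS and AdaGrad. Section 1.4 proves sharpness, and Section 1.5 concludes.

## 1.2 Definitions and Notations

We use the limiting subdifferential $\partial$, the normal cone $N$, and regularity as in [18]. The Euclidean norm is $|\cdot|$ and the operator norm is $\|\cdot\|$. We write

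$$d(x):=\operatorname{dist}(0,\partial F(x)),\qquad\text{where }\partial F=\nabla f+\partial P.$$

**Definition 1.2.1 (prox-regular, partly smooth [18, 12])** *Let $P(\bar x)$ be finite. The function $P$ is* prox-regular *at $\bar x$ if each $\bar v\in\partial P(\bar x)$ admits $\rho>0$ such that*
$$P(x')\ge P(x)+\langle v,x'-x\rangle-\tfrac\rho2|x'-x|^2$$
*for all $(x',x,P(x),v)$ near $(\bar x,\bar x,P(\bar x),\bar v)$ with $v\in\partial P(x)$. It is* partly smooth *at $\bar x$ relative to a $\mathcal C^2$ manifold $\mathcal M\ni\bar x$ if:*

1. *the restriction of $P$ to $\mathcal M$ is $\mathcal C^2$ near $\bar x$;*
2. *at points of $\mathcal M$ near $\bar x$, $P$ is regular and has a subgradient;*
3. *the affine hull of $\partial P(\bar x)$ is a translate of $N_{\mathcal M}(\bar x)$;*
4. *$\partial P$ is continuous at $\bar x$ relative to $\mathcal M$.*

**Assumption A** *The function $P$ is prox-regular at $\bar x$ and partly smooth there relative to $\mathcal M$, and $\bar v:=-\nabla f(\bar x)\in\operatorname{rint}\partial P(\bar x)$.*

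We use the following neighbourhood form of a theorem of Hare and Lewis [10, Thm 5.3]; see also [13, Thm 4.10].

**Theorem 1.2.2 (identifiability)** *Under Assumption A there is $\varepsilon>0$ such that $x\in\mathcal M$ whenever $|x-\bar x|$, $|P(x)-P(\bar x)|$ and $\operatorname{dist}(\bar v,\partial P(x))$ are all at most $2\varepsilon$.*

The next fact is also standard (compare [5]).

**Lemma 1.2.3 (subgradients along the manifold)** *Under Assumption A there is $C_1>0$ such that, for $x\in\mathcal M$ near $\bar x$,*
$$\partial P(x)-\partial P(x)\subset N_{\mathcal M}(x)\qquad\text{and}\qquad d(x)\le C_1|x-\bar x|.$$

*Proof.* Let $\tilde P$ be a $\mathcal C^2$ function that agrees with $P$ on $\mathcal M$ near $\bar x$. By regularity, $\partial P(x)$ is a convex subset of the affine space $A(x)=\nabla\tilde P(x)+N_{\mathcal M}(x)$. This gives the inclusion.

The projection $v(x)$ of $\bar v$ onto $A(x)$ is a $\mathcal C^1$ function of $x\in\mathcal M$, with $v(\bar x)=\bar v$. Let $m$ be the codimension of $\mathcal M$. By Assumption A, $\bar v$ is the barycentre of affinely independent points $v_0,\dots,v_m\in\partial P(\bar x)$. Choose $v_i(x)\in\partial P(x)$ tending to $v_i$ as $x\to\bar x$ in $\mathcal M$.

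For $x$ near $\bar x$ these points form an affine basis of $A(x)$, and the barycentric coordinates of $v(x)$ tend to $1/(m+1)$. Hence $v(x)\in\partial P(x)$, and $d(x)\le|\nabla f(x)+v(x)|=O(|x-\bar x|)$. ∎

**Definition 1.2.4 (slope conditions)** *Consider $x\to\bar x$ with $F(x)\to F(\bar x)$ and $F(x)>F(\bar x)$. We say that $F$ has the* slope property *at $\bar x$ if $F(x)-F(\bar x)=o(d(x))$. It has* exponent $\theta$ *at $\bar x$ if $(F(x)-F(\bar x))^\theta=O(d(x))$.*

**Example 1.2.5 (convex and KL functions)** A convex $F$ has the slope property, since $F(x)-F(\bar x)\le d(x)|x-\bar x|$.

The Kurdyka–Łojasiewicz (KL) property states that locally $\psi'(t)d(x)\ge1$, where $t=F(x)-F(\bar x)>0$ and $\psi$ is continuous, concave and increasing with $\psi(0)=0$. It implies the slope property, because $t\le t\psi'(t)d(x)\le\psi(t)d(x)$. All lower semicontinuous semialgebraic functions have the KL property, as do those definable in an o-minimal structure [1].

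A *run* is a sequence satisfying (1.2), with $x^0\in\operatorname{dom}P$ and each $H^k$ symmetric positive semidefinite. Set

$$s^k=x^{k+1}-x^k,\qquad\Delta_k=P(x^k)-P(x^{k+1})-\langle\nabla f(x^k),s^k\rangle.$$

The optimality condition for (1.2), and comparison with $x=x^k$, give

$$-\nabla f(x^k)-H^ks^k\in\partial P(x^{k+1}),\qquad\Delta_k\ge\tfrac12\langle H^ks^k,s^k\rangle.\tag{1.3}$$

If $\nabla f$ is $L$-Lipschitz on the segment $[x^k,x^{k+1}]$, then

$$F(x^k)-F(x^{k+1})\ge\Delta_k-\tfrac L2|s^k|^2.\tag{1.4}$$

A *descent run* is one whose steps pass the Armijo test of [20]: for some $\sigma\in(0,1)$ and all $k$,

$$F(x^k)-F(x^{k+1})\ge\sigma\Delta_k.\tag{1.5}$$

By (1.3) and (1.4), a step passes this test whenever $H^k\succeq\frac L{1-\sigma}I$.

## 1.3 Active Manifold Identification

### 1.3.1 Identification without a Descent Test

**Theorem 1.3.1 (identification via condition numbers)** *Let Assumption A hold, and consider a run with $x^k\to\bar x$ and $P(x^k)\to P(\bar x)$. Let $e_k=|x^k-\bar x|$, and let $\kappa_k$ be the condition number of $I+H^k$. If*

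$$\sum_k\frac1{1+\|H^k\|}=\infty\qquad\text{and}\qquad\kappa_k(e_k+e_{k+1})^2\to0,\tag{1.6}$$

*then $x^k\in\mathcal M$ for all large $k$.*

*Proof.* Suppose that $K=\{k:x^{k+1}\notin\mathcal M\}$ is infinite. Theorem 1.2.2 and (1.3) give $|H^ks^k|\ge\varepsilon$ for large $k\in K$. With $A=I+H^k$, it follows that
$$\varepsilon|s^k|\le|As^k|\,|s^k|\le\sqrt{\kappa_k}\,\langle As^k,s^k\rangle\le\sqrt{\kappa_k}\,(2\Delta_k+|s^k|^2).$$
Since $|s^k|\le e_k+e_{k+1}=o(\kappa_k^{-1/2})$, we get $\Delta_k\ge\varepsilon|s^k|/(4\sqrt{\kappa_k})>0$ for large $k\in K$. Therefore

$$|s^k|^2\le(e_k+e_{k+1})|s^k|=o(\Delta_k)\qquad(k\in K).\tag{1.7}$$

Suppose $k$ is large and $x^k\in\mathcal M$. Lemma 1.2.3 provides $v\in\partial P(x^k)$ with $|v+\nabla f(x^k)|\le C_1e_k$. Prox-regularity then yields
$$\Delta_k\le C_1e_k|s^k|+\tfrac\rho2|s^k|^2.$$
By (1.7), $k\notin K$. So a late iterate in $\mathcal M$ is followed only by iterates in $\mathcal M$. As $K$ is infinite, it must contain every large $k$.

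Now (1.3), (1.4) and (1.7) give, for all large $k$,
$$F(x^k)-F(x^{k+1})\ge\tfrac12\Delta_k\ge\frac{\varepsilon^2}{4(1+\|H^k\|)}.$$
Summing contradicts $F(x^k)\to F(\bar x)$. ∎

The hypothesis $P(x^k)\to P(\bar x)$ is automatic if $P$ is continuous on its domain. It is also automatic if $\|H^k\|e_k^2\to0$. Indeed, $P$ is lower semicontinuous, and comparison with $\bar x$ in (1.2) gives
$$P(x^{k+1})\le P(\bar x)+\langle\nabla f(x^k),\bar x-x^{k+1}\rangle+\tfrac12\|H^k\|e_k^2.$$
Thus Theorem 1.3.1 contains Hare's theorem. Condition (1.6) also holds for convergent proximal gradient runs with vanishing, nonsummable step sizes, where $\kappa_k=1$.

### 1.3.2 Identification under Growth Conditions

**Definition 1.3.2 (curvature bounds)** *Numbers $\lambda_k\ge1$ are* curvature bounds *for a run if either*

* *(a) $\|H^k\|\le\lambda_k$ for all $k$, or*
* *(b) $P$ is convex and $|H^ks^k|^2\le\lambda_k\langle H^ks^k,s^k\rangle$ for all $k$.*

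*We set $T_k=\sum_{j<k}1/\lambda_j$.*

In both cases (1.3) gives

$$|H^ks^k|^2\le2\lambda_k\Delta_k.\tag{1.8}$$

In both cases we also have, for every $x$,

$$P(x)+\langle\nabla f(x^k),x-x^k\rangle+\tfrac{\lambda_k}2|x-x^k|^2\ge P(x^k)-\Delta_k.\tag{1.9}$$

In case (a) this follows from the minimality of $x^{k+1}$ in (1.2). In case (b), the subgradient inequality at $x^{k+1}$ gives
$$P(x)+\langle\nabla f(x^k),x-x^k\rangle\ge P(x^k)-\Delta_k+\langle H^ks^k,s^k\rangle-\langle H^ks^k,x-x^k\rangle.$$
The last inner product is at most $|H^ks^k|^2/(2\lambda_k)+\frac{\lambda_k}2|x-x^k|^2$, and (1.9) follows.

Our first lemma is an argument of Ekeland type.

**Lemma 1.3.3 (a nearby point of small slope)** *Suppose a bounded run has curvature bounds $\lambda_k$ and $\Delta_k\to0$. Then there are a constant $C$ and, for large $k$, points $\hat x^k$ with*
$$|\hat x^k-x^k|^2\le2\Delta_k,\qquad F(x^k)-2\Delta_k\le F(\hat x^k)\le F(x^k),\qquad d(\hat x^k)^2\le C\lambda_k\Delta_k.$$

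*Proof.* Let $L$ be a Lipschitz constant for $\nabla f$ on all the balls $|x-x^k|\le1$, and put $\Lambda=\lambda_k+L$. Let $\hat x^k$ minimize $F(x)+\Lambda|x-x^k|^2$ over the $k$th ball, and put $t=|\hat x^k-x^k|$. Minimality and (1.9) give, respectively,
$$F(\hat x^k)+\Lambda t^2\le F(x^k),\qquad F(\hat x^k)+\tfrac\Lambda2t^2\ge F(x^k)-\Delta_k.$$
Hence $\Lambda t^2\le2\Delta_k$, and the first two claims follow. For large $k$ we have $t<1$, so $-2\Lambda(\hat x^k-x^k)\in\partial F(\hat x^k)$. Thus $d(\hat x^k)^2\le8\Lambda\Delta_k\le8(1+L)\lambda_k\Delta_k$. ∎

We consider three regimes:

* **(i)** $F$ has the slope property, and $\lambda_k=O(T_k)$;
* **(ii)** $F$ has exponent $\theta\in(\frac12,1)$, and $\lambda_k=o(T_k^{1/(2\theta-1)})$;
* **(iii)** $F$ has exponent $\theta=\frac12$, and $\log\lambda_k=o(T_k)$.

Each forces $T_k\to\infty$, because $\lambda_k\to\infty$ when $T_k$ is bounded. The scalar recursions in the next proof are the usual ones of KL rate analysis; see [8].

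**Lemma 1.3.4 (vanishing residuals)** *Consider a bounded descent run with curvature bounds $\lambda_k$. Suppose that $F(x^k)\to F^*$ and that $F=F^*$ at every cluster point. If one of (i)–(iii) holds, with its condition on $F$ satisfied at every cluster point, then $H^ks^k\to0$.*

*Proof.* Put $\delta_k=F(x^k)-F^*$. Then $\delta_k\downarrow0$ and $\sigma\Delta_k\le\delta_k-\delta_{k+1}\le\delta_k$. By (1.8) it suffices to prove $\lambda_k\delta_k\to0$. We may assume $\delta_k>0$ for all $k$.

We claim that

$$\delta_k^2=o(\lambda_k\Delta_k)\ \text{ in (i)},\qquad\delta_k^{2\theta}=O(\lambda_k\Delta_k)\ \text{ in (ii) and (iii)}.\tag{1.10}$$

Along indices with $\Delta_k\ge\delta_k/4$ this is immediate. At the other large indices, Lemma 1.3.3 gives $\delta_k/2\le F(\hat x^k)-F^*\le\delta_k$. Every subsequence of these $\hat x^k$ has a further subsequence converging to a cluster point of the run. Along that subsequence, Definition 1.2.4 and $d(\hat x^k)^2\le C\lambda_k\Delta_k$ yield (1.10). This proves the claim.

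In regime (i),
$$\lambda_k\Big(\frac1{\delta_{k+1}}-\frac1{\delta_k}\Big)\ge\frac{\sigma\lambda_k\Delta_k}{\delta_k^2}\to\infty.$$
Dividing by $\lambda_k$, summing, and using $T_k\to\infty$ gives $\delta_k=o(1/T_k)$.

In regime (ii), convexity of $t\mapsto t^{1-2\theta}$ gives, for some $c>0$ and all large $k$,
$$\delta_{k+1}^{1-2\theta}-\delta_k^{1-2\theta}\ge(2\theta-1)\delta_k^{-2\theta}\sigma\Delta_k\ge c/\lambda_k.$$
Hence $\delta_k=O(T_k^{-1/(2\theta-1)})$.

In regime (iii), $\delta_{k+1}\le(1-c/\lambda_k)\delta_k$ for some $c>0$ and all large $k$. Hence $\delta_k=O(e^{-cT_k})$.

In each regime the condition on $\lambda_k$ now gives $\lambda_k\delta_k\to0$. ∎

**Theorem 1.3.5 (identification with growing matrices)** *Let Assumption A hold. Consider a descent run with curvature bounds $\lambda_k$ such that $x^k\to\bar x$ and $P(x^k)\to P(\bar x)$. If one of (i)–(iii) holds at $\bar x$, then $x^k\in\mathcal M$ for all large $k$.*

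*In particular, the conclusion holds if $F$ has the slope property at $\bar x$ and $\|H^k\|=O(\sqrt k)$. It also holds if $F$ has exponent $\theta\in[\frac12,1)$ at $\bar x$ and $\|H^k\|=o(k^{1/(2\theta)})$.*

*Proof.* By Lemma 1.3.4, the subgradients in (1.3) converge to $\bar v$. Theorem 1.2.2 gives the first statement.

For the others, take $\lambda_k=\max\{1,\|H^0\|,\dots,\|H^k\|\}$, so that $T_k\ge k/\lambda_k$. Then
$$\lambda_k/T_k\le\lambda_k^2/k,\qquad\lambda_k^{2\theta-1}/T_k\le\lambda_k^{2\theta}/k.$$
These inequalities give (i) and (ii). If $\lambda_k=o(k)$, then $T_k/\log k\to\infty$, which gives (iii). ∎

### 1.3.3 Convex Problems, BFGS and AdaGrad

For convex problems with a bounded solution set, convergence need not be assumed.

**Lemma 1.3.6 (convergence in value)** *Let $f$ and $P$ be convex, with $\operatorname{argmin}F$ nonempty and bounded. A descent run whose curvature bounds satisfy $T_k\to\infty$ is bounded, and $F(x^k)\to\min F$.*

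*Proof.* The level sets of $F$ are bounded, so $|x^k-x^*|\le R$ for some minimizer $x^*$ and some $R$. Fix $t\in(0,1]$ and put $x=x^k+\frac t{\lambda_k}(x^*-x^k)$ in (1.9). Convexity gives
$$\lambda_k\Delta_k\ge t\,(F(x^k)-\min F)-\tfrac12t^2R^2.$$
Since $\sum\Delta_k<\infty$ and $\sum1/\lambda_k=\infty$, we have $\liminf\lambda_k\Delta_k=0$. Thus $\lim F(x^k)-\min F\le tR^2/2$. Let $t\downarrow0$. ∎

**Corollary 1.3.7 (convex problems)** *Let $f$ and $P$ be convex, let Assumption A hold, and let $\operatorname{argmin}F$ be bounded. Consider a descent run with curvature bounds $\lambda_k=O(T_k)$. Then $\bar x$ has a neighbourhood $U$ such that $x^k\in\mathcal M$ for all large $k$ with $x^k\in U$. If $\bar x$ is the only minimizer, then $x^k\to\bar x$ and $x^k\in\mathcal M$ for all large $k$.*

*Proof.* The critical point $\bar x$ is a minimizer. By Lemma 1.3.6, $F(x^k)\to F(\bar x)$ and all cluster points are minimizers. Lemma 1.3.4 gives $H^ks^k\to0$.

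For any minimizer $x$, write $\nabla f(x)-\nabla f(\bar x)=G(x-\bar x)$, where $G\succeq0$ is an averaged Hessian. Monotonicity of $\partial P$ gives $\langle G(x-\bar x),x-\bar x\rangle\le0$, so $\nabla f(x)=\nabla f(\bar x)$. The subgradients in (1.3) therefore converge to $\bar v$.

If $U$ is small, $k$ is large and $x^k\in U$, then $P(x^k)=F(x^k)-f(x^k)$ is close to $P(\bar x)$. Theorem 1.2.2 now applies. ∎

We turn to matrices $H^k=B^k+\mu_kI$, a regularization used for example in [19]. Suppose $P$ is convex and $\nabla f$ is $L$-Lipschitz. One may start from positive, bounded trial values and double $\mu_k$ until (1.5) holds. The test is passed once $\mu_k\ge L/(1-\sigma)$, so this produces a descent run with $\mu_k$ bounded.

**Corollary 1.3.8 (BFGS and AdaGrad)** *Consider a bounded run with $H^k=B^k+\mu_kI$ and $0\le\mu_k\le\bar\mu$. Suppose one of the following holds.*

1. *(BFGS) The function $P$ is convex, $B^0\succeq0$, and*
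$$B^{k+1}=B^k-\frac{B^ks^k(B^ks^k)^\top}{\langle B^ks^k,s^k\rangle}+\frac{y^k(y^k)^\top}{\langle y^k,s^k\rangle},$$
*where $|y^k|^2\le\ell\langle y^k,s^k\rangle$ for a constant $\ell>0$. A fraction with zero denominator is read as zero.*
2. *(AdaGrad) For some $\alpha>0$, $B^k=\alpha\big(\sum_{j\le k}\nabla f(x^j)\nabla f(x^j)^\top\big)^{1/2}$.*

*Then the run has curvature bounds with $\lambda_k=O(T_k)$. Hence Theorem 1.3.5 in regime (i), and Corollary 1.3.7, apply to these methods with no further assumption on the matrices.*

*Proof.* For AdaGrad, $\|H^k\|=O(\sqrt k)$, and we take $\lambda_k$ as in the proof of Theorem 1.3.5.

For BFGS we use the trace argument of Powell [15]. The update preserves positive semidefiniteness, by the Cauchy–Schwarz inequality. Put $\tau_k=|B^ks^k|^2/\langle B^ks^k,s^k\rangle$. Taking traces gives
$$\sum_{j\le k}\tau_j\le\operatorname{tr}B^0+\ell(k+1).$$
Moreover,
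$$|H^ks^k|\le\sqrt{\tau_k}\sqrt{\langle B^ks^k,s^k\rangle}+\sqrt{\mu_k}\sqrt{\mu_k|s^k|^2}\le\sqrt{\tau_k+\mu_k}\,\sqrt{\langle H^ks^k,s^k\rangle}.$$
So the numbers $\lambda_k=1+\bar\mu+\tau_k$ are curvature bounds, and $\sum_{j\le k}\lambda_j\le C(k+1)$ for some $C$. In particular $\lambda_k\le C(k+1)$. By the Cauchy–Schwarz inequality, $T_k\ge k^2/\sum_{j<k}\lambda_j\ge k/C$. ∎

For convex $f$, the standard choice $y^k=\nabla f(x^{k+1})-\nabla f(x^k)$ satisfies the hypothesis on every bounded run. Indeed, $y^k=G^ks^k$ with averaged Hessians $0\preceq G^k\preceq\ell I$. For nonconvex $f$, the vector $y^k$ may have to be modified.

## 1.4 Sharpness of the Growth Conditions

We construct runs by choosing the steps first and the matrices afterwards. The tool is the symmetric rank-one formula.

**Lemma 1.4.1 (realizing a step)** *Let $P$ be convex, $s=x^+-x\ne0$, $\xi\in\partial P(x^+)$ and $y=-\nabla f(x)-\xi$. Suppose $m:=\langle y,s\rangle/(2|s|^2)>0$. Then (1.2) takes $x$ to $x^+$ for some matrix $H$ with*
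$$mI\preceq H\preceq\frac{2|y|^2}{\langle y,s\rangle}I.$$

*Proof.* Let $H=mI+(y-ms)(y-ms)^\top/(m|s|^2)$. Then $Hs=y$, which is the optimality condition for the strongly convex subproblem. The largest eigenvalue of $H$ is $2|y|^2/\langle y,s\rangle-2m$. ∎

### 1.4.1 Counterexamples in $\ell_1$ Regularization

We work in $\mathbb R^3$ with

$$f(u,z,w)=\int_0^ug(t)\,dt+\frac{z^2}8,\qquad P(u,z,w)=|w|.\tag{1.11}$$

Here $g$ is odd, $\mathcal C^1$ and positive on $(0,\infty)$, with $|g'|\le\frac14$ on $[0,1]$. In particular $g(u)\le u/4$ on $[0,1]$. The origin is the unique minimizer, and Assumption A holds there with $\mathcal M=\{w=0\}$.

All our iterates will have $0\le u\le1$ and $|z|\le1$. Steps with $H^k\succeq I$ therefore satisfy (1.5) with $\sigma=\frac34$.

Each example transfers to the $\ell_1$ norm. Replace $f$ by $f(x-(2,2,0))-x_1-x_2$ and $P$ by $\|x\|_1$, and translate the iterates by $(2,2,0)$. Their first two coordinates are then positive, so the subproblem optimality conditions are unchanged. The new objective equals the translated one where $x_1,x_2\ge0$, and is larger elsewhere.

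Put $\gamma(r)=\min_{[r/2,r]}g$. In the next lemma, a decrease in $u$ pays for an increase in $z$, and a decrease in $z$ then pays for leaving $\mathcal M$.

**Lemma 1.4.2 (an excursion)** *Let $0<r\le1$, $0\le z_0\le1$, $\zeta=\sqrt{r\gamma(r)}$ and $Z=\max\{z_0,\zeta\}$. Finitely many steps of (1.2), each with $I\preceq H\preceq300\zeta^{-2}I$, lead from $(r,z_0,0)$ to a point with $w>0$. Along these steps $u$ is positive and nonincreasing, and $z,w\in[0,Z]$.*

*Proof.* Write $\gamma=\gamma(r)$, and note that $\gamma\le r/8$.

*Raising $z$.* Skip this stage if $z_0\ge\zeta$. Otherwise let $N=\lceil4r/\gamma\rceil$, so that $32\le N\le8r/\gamma$. Take $N$ steps $s=(-a,b,0)$, where
$$a=\frac r{2N}\le\frac\gamma8,\qquad b=\frac{\zeta-z_0}N.$$
At a current point $(u,z,0)$ we have $r/2\le u\le r$ and $0\le z\le\zeta$. Choose $\xi=0$, so that $y=-(g(u),z/4,0)$. Since $bz/4\le\zeta^2/(4N)=a\gamma/2$,
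$$\langle y,s\rangle\ge\frac{a\,g(u)}2\ge\frac{a\gamma}2,\qquad|s|^2\le\frac{a\gamma}8+\frac{2a\gamma}N\le\frac{a\gamma}4.$$
Thus $m\ge1$ in Lemma 1.4.1, and
$$\|H\|\le\frac{4\,(g(u)^2+r\gamma/16)}{a\,g(u)}\le\frac{5r}{4a}=\frac{5N}2\le\frac{20r}\gamma\le\frac{20}{\zeta^2}.$$

*Leaving $\mathcal M$.* From the point $(u,Z,0)$ now reached, take

$$s=\Big(0,\,-\frac Z{16},\,\frac{Z^2}{512}\Big),\qquad\xi=(0,0,1).\tag{1.12}$$

Then $y=-(g(u),Z/4,1)$, so
$$|y|^2\le2,\qquad\langle y,s\rangle=\frac{7Z^2}{512},\qquad|s|^2\le\frac{3Z^2}{512}.$$
Lemma 1.4.1 gives $I\preceq H\preceq300Z^{-2}I$. ∎

**Theorem 1.4.3 (necessity of the growth conditions)** *Let $1\le\lambda_0\le\lambda_1\le\cdots$, and let $P=\|\cdot\|_1$ on $\mathbb R^3$. In each case below there is a function $f$ of the stated kind such that $F$ has a unique minimizer $\bar x$, Assumption A holds there, and some run satisfies*
$$\|H^k\|\le\lambda_k,\qquad x^k\to\bar x,\qquad x^k\notin\mathcal M\ \text{ for infinitely many }k.$$

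* *(a) If $\lambda_k\ne O(T_k)$, then $f$ can be convex and $\mathcal C^\infty$.*
* *(b) If $\theta\in(\frac12,1)$ and $\lambda_k\ne o(T_k^{1/(2\theta-1)})$, then $f$ can be convex and $\mathcal C^2$, with $F$ of exponent $\theta$.*
* *(c) If $\log\lambda_k\ne o(T_k)$, then $f$ can be a convex quadratic, with $F$ of exponent $\frac12$.*
* *(d) If $\lambda_k\to\infty$, then $f$ can be $\mathcal C^\infty$.*
* *(e) If $\lambda_k\to\infty$, then $f$ can be a convex quadratic, with $F$ of exponent $\frac12$.*

*In (a)–(d) the run is a descent run and $H^k\succeq I$. In (e) we have $H^k\succeq\frac18I$, and (1.5) is not required.*

*Proof.* We use (1.11). If $T_k$ is bounded, take $g(u)=u/4$, $H^k=\lambda_kI$ and

$$x^k=\Big(0,\,0,\,\sum_{j\ge k}1/\lambda_j\Big).\tag{1.13}$$

Here $F$ has exponent $\frac12$, and hence every larger exponent, so this run settles all five cases. From now on assume $T_k\to\infty$.

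**Reduction to a scalar recursion.** An *ordinary step* uses $H^k=\lambda_kI$. It multiplies $z$ by $1-1/(4\lambda_k)$, replaces $w\ge0$ by $\max\{0,w-1/\lambda_k\}$, and sets

$$u_{k+1}=u_k-g(u_k)/\lambda_k.\tag{1.14}$$

From any starting index $K$ and value $u_K\in(0,1]$, this recursion satisfies $\frac34u_k\le u_{k+1}\le u_k$ and $u_k\to0$. For (a)–(d) it suffices to choose $g$ so that every such sequence has

$$\lambda_ku_k\gamma(u_k)\ge300\quad\text{for infinitely many }k.\tag{1.15}$$

To see this, start at $(1,0,0)$ and repeat the following round. Take ordinary steps until their values $1/\lambda_k$ sum to at least $1$, so that $w=0$, and the inequality in (1.15) holds. Then make the excursion of Lemma 1.4.2. Its matrices obey $\|H^k\|\le\lambda_k$ because $\lambda_k$ is nondecreasing.

Every round ends off $\mathcal M$. The coordinate $u$ is nonincreasing, and $\sum1/\lambda_k$ diverges over the ordinary steps, so $u\to0$. The parameters of the $i$th excursion therefore satisfy
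$$\zeta_i\to0,\qquad Z_{i+1}\le\max\{e^{-1/4}Z_i,\zeta_{i+1}\}.$$
Hence $Z_i\to0$, and $x^k\to0$.

We record one estimate for (1.14). Suppose $g$ is nondecreasing, $0<r<u_K$, $k\ge K$ and $g(r)T_k\le r/2$. The first term of the recursion that is at most $r$ exceeds $3r/4$. The later steps, up to time $k$, cover a distance of at most $r/2$. Thus $u_k\ge r/4$, and

$$\lambda_ku_k\gamma(u_k)\ge\tfrac14\lambda_k\,r\,g(r/8).\tag{1.16}$$

**Part (b).** Let $q=1/(1-\theta)>2$ and $g(u)=cu^{q-1}$ for $u\ge0$, where $0<c\le1/(4(q-1))$. We have $d\ge1$ off $\mathcal M$ and $d=|(g(u),z/4)|$ on $\mathcal M$, so $F$ has exponent $\theta$.

Since $1/(2\theta-1)=q/(q-2)$, there is $\eta>0$ with $\lambda_k\ge\eta T_k^{q/(q-2)}$ for infinitely many $k$. For large such $k$, apply (1.16) with $r=(2cT_k)^{-1/(q-2)}$. Its right side is at least $\eta\,8^{-q}(2c)^{-2/(q-2)}$, which exceeds $300$ if $c$ is small.

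**Part (c).** Let $g(u)=cu$, where $0<c\le\frac14$ and $4c<\limsup(\log\lambda_k)/T_k$. Then $F$ has exponent $\frac12$, and $u_k\ge u_Ke^{-2cT_k}$. Hence
$$\lambda_ku_k\gamma(u_k)\ge\tfrac c2u_K^2\,\lambda_ke^{-4cT_k},$$
and the right side is unbounded.

**A family of smooth functions.** For $i\ge1$ let $r_i=16^{-i}$ and $\beta_i=16^{-i^2-2}$, and suppose $0<c_i\le\beta_i$. Fix a $\mathcal C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\chi'\le2$. Set $g=c_i$ on $[r_i/8,r_i]$ and $g=c_1$ on $[r_1,\infty)$. On the remaining intervals $[r_{i+1},2r_{i+1}]$ set
$$g(u)=c_{i+1}+(c_i-c_{i+1})\,\chi(u/r_{i+1}-1).$$
There $|g'|\le2\beta_i/r_{i+1}\le\frac18$. The function $g$ and each of its derivatives are $o(u)$ as $u\downarrow0$, so the odd extension of $g$ is $\mathcal C^\infty$.

**Part (a).** Choose $k_1<k_2<\cdots$ such that
$$c_i:=\frac{r_i}{2T_{k_i}}\le\beta_i,\qquad\frac{\lambda_{k_i}}{T_{k_i}}\ge\frac{2400}{r_i^2}.$$
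The $c_i$ decrease, so $g$ is nondecreasing and $f$ is convex. For large $i$, apply (1.16) with $k=k_i$ and $r=r_i$. Its right side is $\lambda_{k_i}r_i^2/(8T_{k_i})\ge300$.

**Part (d).** For even $i$ let $c_i=\beta_i$. For odd $i$ choose an integer $N_i\ge1$ with $\lambda_{N_i}r_{i+1}\beta_{i+1}\ge400$, and let $c_i=\min\{\beta_i,r_i/(2N_i)\}$.

For large odd $i$, the recursion (1.14) enters $(3r_i/4,r_i]$ and then stays in $[r_i/4,r_i]$ for at least $N_i$ steps. So the first $k$ with $u_k\le r_{i+1}$ satisfies $k\ge N_i$. At that index $u_k>\frac34r_{i+1}$ and $\gamma(u_k)=\beta_{i+1}$, which gives (1.15).

**Part (e).** Let $g(u)=u/4$ and start at $(0,1,0)$. A step with $H^k=\frac18I$ takes $(0,z,w)$, where $|w|\le1$, to $(0,-z,0)$. Take one or more such steps, until $z>0$ and $\lambda_kz^2\ge300$. Then take the step (1.12) with $Z=z$, whose estimates remain valid for $u=0$, and repeat. Each round ends off $\mathcal M$ and multiplies $|z|$ by $15/16$, so $x^k\to0$. ∎

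Parts (a)–(c) are the converses to the three regimes of Theorem 1.3.5. Parts (d) and (e) show that no unbounded nondecreasing bound suffices if either the slope condition or the descent test is dropped.

The same examples apply to Theorem 1.3.1. The run (1.13) shows that the divergence condition in (1.6) cannot be omitted. In part (e) that series diverges and $\kappa_k(e_k+e_{k+1})^2\le1204$. So the limit in (1.6) cannot be replaced by boundedness.

### 1.4.2 The Threshold for an Individual Problem

For convex problems with quadratic growth, the failure at linear growth is not confined to special examples.

**Theorem 1.4.4 (linear growth is critical)** *Let $f$ and $P$ be convex and finite on $\mathbb R^n$. Let Assumption A hold with $0<\dim\mathcal M<n$, and suppose $F(x)\ge F(\bar x)+c|x-\bar x|^2$ near $\bar x$ for some $c>0$.*

1. *Every descent run with $\|H^k\|=o(k)$ converges to $\bar x$ and eventually stays in $\mathcal M$.*
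2. *Some descent run with $H^k\succeq I$ and $\|H^k\|=O(k)$ converges to $\bar x$ and leaves $\mathcal M$ infinitely often.*

*Proof.* The minimizer $\bar x$ is unique. Near it, $c|x-\bar x|^2\le F(x)-F(\bar x)\le d(x)|x-\bar x|$. Hence $c|x-\bar x|\le d(x)$, and $F$ has exponent $\frac12$. Statement 1 follows from Lemma 1.3.6 and Theorem 1.3.5.

For statement 2, work in a small ball $U$ centred at $\bar x$, on which $\nabla f$ is $L$-Lipschitz with $L\ge1$. The subgradients of $P$ are bounded on $U$, and $\mathcal M$ is $\mathcal C^2$. By Lemma 1.2.3 there is therefore $C_2\ge0$ with

$$|\langle v-v',p-x\rangle|\le C_2|p-x|^2\qquad(p,x\in\mathcal M\cap U,\ \ v,v'\in\partial P(p)).\tag{1.17}$$

Put $\Lambda=\max\{C_2+5L,\,5C_1\}$ and $\lambda_k=\Lambda(k+1)$.

**Ordinary steps.** For $\lambda\ge\Lambda$ and $x\in U\setminus\{\bar x\}$, let $p_\lambda(x)$ be the result of a step with $H=\lambda I$. The map $p_\lambda$ is nonexpansive on $U$ and fixes $\bar x$. The standard inequality [2, Lemma 2.3]
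$$F(p_\lambda(x))-F(\bar x)\le\tfrac\lambda2\big(|x-\bar x|^2-|p_\lambda(x)-\bar x|^2\big)$$
shows that $|p_\lambda(x)-\bar x|<|x-\bar x|$. After shrinking $U$, Theorem 1.2.2 and (1.3) give

$$\lambda|p_\lambda(x)-x|\le2C_1|x-\bar x|\quad\Longrightarrow\quad p_\lambda(x)\in\mathcal M\setminus\{\bar x\}.\tag{1.18}$$

For $x\in\mathcal M$, monotonicity of $\partial P$ and Lemma 1.2.3 give the stronger bound

$$\lambda|p_\lambda(x)-x|\le d(x)\le C_1|x-\bar x|.\tag{1.19}$$

**Exit steps.** Let $x\in\mathcal M\cap U$ with $x\ne\bar x$, and put $p=p_\Lambda(x)\in\mathcal M\setminus\{\bar x\}$. Since $c|p-\bar x|\le d(p)\le(\Lambda+L)|p-x|$, we have $|p-x|\ge c'|x-\bar x|$ for a constant $c'>0$.

Apply (1.17) with $v'=-\nabla f(x)-\Lambda(p-x)$. This gives
$$\langle-\nabla f(x)-v,\,p-x\rangle\ge5L|p-x|^2\qquad\text{for all }v\in\partial P(p).$$
As $\dim\mathcal M<n$, there are points $x^+\notin\mathcal M$ arbitrarily close to $p$. The map $\partial P$ is locally bounded and has closed graph. So if $x^+$ is close enough to $p$, then in the notation of Lemma 1.4.1,
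$$\langle y,s\rangle\ge4L|s|^2,\qquad|s|\ge\tfrac{c'}2|x-\bar x|,\qquad0<|x^+-\bar x|<|x-\bar x|.$$
That lemma realizes the step from $x$ to $x^+$ with
$$2LI\preceq H\preceq C_3|x-\bar x|^{-2}I,$$
where $C_3$ is independent of $x$.

When this step is made at iteration $k$, we also take $x^+$ so close to $p$ that it satisfies the hypothesis of (1.18) for $\lambda=\lambda_{k+1}$. This is possible by continuity and by (1.19) at $p$.

**The run.** Start at any $x^0\in\mathcal M\cap U$ other than $\bar x$, and write $e_k=|x^k-\bar x|$. Make an exit step whenever $x^k\in\mathcal M$ and $\lambda_ke_k^2\ge C_3$. Otherwise use $H^k=\lambda_kI$.

The run stays in $U\setminus\{\bar x\}$, and it lies in $\mathcal M$ except immediately after an exit step. Since $2LI\preceq H^k\preceq\lambda_kI$, it is a descent run with $\sigma=\frac12$. It converges to $\bar x$ by Lemma 1.3.6.

Suppose there were only finitely many exit steps. Then (1.19) would give
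$$e_{k+1}\ge\Big(1-\frac1{5(k+1)}\Big)e_k$$
for large $k$, so $e_k$ would be at least a positive multiple of $k^{-1/5}$. Hence $\lambda_ke_k^2\to\infty$, forcing another exit step. This is a contradiction. ∎

## 1.5 Conclusion

Bounded Hessian approximations are not needed for finite identification at a nondegenerate limit. For descent runs that converge in point and in value on convex or KL problems, a nondecreasing bound $\lambda_k\ge1$ guarantees identification throughout the class exactly when $\lambda_k=O(\sum_{j<k}1/\lambda_j)$. Each Łojasiewicz exponent in $[\frac12,1)$ has a corresponding exact condition. AdaGrad meets the first condition through the norms of its matrices, and regularized BFGS with convex $P$ meets it through the curvature along its steps.

Throughout, the subproblems are solved exactly and the limit is nondegenerate. We have not addressed inexact solutions, degenerate limits, or necessity for bounds that are not monotone.
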